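# The best way to round the splitting number in the branching splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the branching splitting method when all transition probabilities equal a known $P_0$ and all trials have the same cost. The optimal number of copies $\beta=1/P_0$ is usually not an integer. We determine how to round it when the number of thresholds is large. Among all rules in which each particle, independently of the others given its ancestry, makes $\lfloor\beta\rfloor$ or $\lfloor\beta\rfloor+1$ identical copies, an explicit rule minimizes the limiting normalized product of variance and cost. It randomizes only when the weight of the particle falls in a certain window, and it strictly improves on the usual Bernoulli rounding for every non-integer $\beta>1$. As $\beta\to\infty$, its relative loss is $\Phi(\delta)\beta^{-2}+O(\beta^{-3})$, where $\Phi$ is an explicit piecewise cubic function of the fractional part $\delta$ of $\beta$. No non-interacting scheme with non-negative weights does better at this order. The worst fractional parts are $1/3$ and $2/3$.

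*Key words:* splitting method, rare event, cost function, branching processes, rounding, circle rotation, Laplace transform

*MSC:* 65C05, 60J80, 90C40, 37E10

## 1 Introduction

### 1.1 General settings

The splitting method reaches a rare event $A$ through $M$ intermediate thresholds, and copies each particle that crosses one of them. We work in the one-dimensional model of Lagnoux [8, 9]. There are $n=M+1$ stages, and each trial succeeds with probability $P_0$ independently of everything else, so that $\mathbb P(A)=P_0^n$. Each trial costs $h$, and the cost of other random draws is neglected.

If $\beta=1/P_0$ is an integer, the best choice is to make $\beta$ copies of each success. The relative variance times the expected number of trials is then $(\beta-1)n^2$. Throughout this paper $\beta>1$ is not an integer, and we put
$$k=\lfloor\beta\rfloor,\qquad \delta=\beta-k,\qquad \lambda=\frac{k+1}{k}.$$

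Lagnoux-Renaudie [9] compares three ways of dealing with this case: a fixed integer, an i.i.d. random environment with values in $\{k,k+1\}$, and an independent draw from $\{k,k+1\}$, with mean $\beta$, at each success. The last one, which we call the *Bernoulli rule*, comes out best. It is also the standard choice elsewhere [2, 3, 10].

Other alternatives have been studied. Booth [1] compares two ways of weighting the copies after such a draw. Hairer and Weare [5] reduce the variance of diffusion Monte Carlo by letting particles carry a memory. Meyer et al. [10] correlate the roundings made at one branching point. Gupta and Juneja [4] round a general allocation by a mixture of dyadic trees, and lose a factor of at most $2/(e\log2)$. These works compare particular procedures or bound their loss. To our knowledge, neither the best procedure nor the unavoidable loss has been determined.

We answer both questions by treating the rounding as a control problem. Lower bounds come from a convex potential, as is usual for average-cost problems [11]. The potential can be written down because, between two random draws, the logarithm of a particle's weight follows a circle rotation. Rotations also appear in Hajek's optimal deterministic routing [6]. Here the optimal rule alternates stretches of a rotation with random draws.

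### 1.2 The results

A **non-interacting scheme** is a random finite rooted tree of height at most $n$, with non-negative marks of expected total $1$ on generation $n$. The tree and the marks are independent of the outcomes of the trials. The root is reached, and every child of a reached vertex is a trial, which is reached if it succeeds. The sum $\widetilde P$ of the marks of the reached vertices is an unbiased estimator of $\mathbb P(A)$. This definition allows any numbers of copies, Russian roulette, unequal weights and correlated draws. If $C_1$ is the expected number of trials, we measure the scheme by
$$K=\frac{C_1\operatorname{var}(\widetilde P)}{(\beta-1)\,n^2\,\mathbb P(A)^2}.$$
The ideal value is $K=1$. Let $\kappa_*=\liminf_n\inf K$, where the infimum is over all such schemes.

A **rounding rule** is a scheme of the following form. The root has a weight $y_0>0$. A particle of weight $y$ draws a pair $(z,R)$, where $z\ge0$ has conditional mean $y$ and $R\in\{k,k+1\}$. The root may use any $R\geq1$. The law of the draw may depend on the level and on everything the particle's ancestors have drawn, and given this information the draw is independent of those of other particles. The particle then makes $R$ trials, and each success receives the weight
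$$T_Rz=\beta z/R .$$
The estimator is $P_0^n/y_0$ times the total weight at level $n$.

The three models of [9] are rounding rules. So is any procedure with independent particles that makes $k$ or $k+1$ identical copies: take for $y$ and $z$ the suitably normalized conditional expectations of the particle's contribution, before and after its draw.

For $t>1$, the **window rule** with window $[1,t]$ starts from $y_0=1$ and proceeds as follows.

1. If $1<y<t$, take $z=t$ with probability $(y-1)/(t-1)$, and $z=1$ otherwise. If $y\notin(1,t)$, take $z=y$.
2. Take $R=k$ if $z\le1$, and $R=k+1$ if $z\ge t$.

The choice $t=\lambda$ gives the Bernoulli rule. The limit $t=1$ is a deterministic rule, which carries each rounding error over to the next level.

To describe the best $t$, put
$$\gamma_R=\frac{1-1/R}{1-P_0},\qquad \omega=\frac{\log(\beta/k)}{\log\lambda}\in(0,1).$$
For $z\notin(1,t)$, write $Sz=T_Rz$ and $\gamma(z)=\gamma_R$, with $R$ as in step 2. Call $t\in(1,\lambda]$ *admissible* if $\omega$ is irrational, or if $\omega=l/\nu$ in lowest terms and $t\ge\lambda^{1/\nu}$.

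For admissible $t$, the $S$-orbits of $1$ and $t$ return to $[1,t]$ (Lemma 3.1). Let $x_1$ and $x_t$ be their points of first return. Let the *excursions* $E_1$ and $E_t$ be the two orbits, including their starting points and stopped just before they return. Let $\langle\cdot\rangle$ be the average that gives each term of $E_1$ a mass proportional to $1/x_t-1/t$, and each term of $E_t$ a mass proportional to $1-1/x_1$. Put
$$\kappa_t=\langle 1/z\rangle\,\langle\gamma(z)z\rangle. \tag{1}$$

**Theorem 1.** *Let $\beta>1$ be a non-integer. There is at most one admissible $t$ for which $\gamma(z)z$ has the same arithmetic mean on $E_1$ and on $E_t$; call it $t^*$. If there is none, then $\omega=l/\nu$ is rational, and we set $t^*=\lambda^{1/\nu}$. Put $\kappa=\kappa_{t^*}$.*

*There is a constant $\Lambda$, depending only on $\beta$, such that for every $n$:*

*(i) every rounding rule has $K\ge\kappa-\Lambda/n$;*

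*(ii) the window rule with $t=t^*$ has $K\le\kappa+\Lambda/n$.*

*Moreover, $\kappa$ is strictly smaller than the limiting value $1+\frac{\delta(1-\delta)}{\beta(\beta-1)}$ of $K$ for the Bernoulli rule.*

The optimal rule thus uses finitely many weights and chooses at random between two fixed words in $k$ and $k+1$.

We next compare it with all non-interacting schemes. Define a function $\Phi$ on $(0,1)$ as follows. For $0<\delta\le1/3$, choose an integer $q\ge3$ with $\frac2{q(q+1)}\le\delta\le\frac2{q(q-1)}$, and put
$$\Phi(\delta)=\frac{q-1}{q}\,\delta(1-q\delta)+\frac{q(q^2-1)}{12}\,\delta^3. \tag{2}$$
For $1/3\le\delta<1/2$, let $\varepsilon=1-2\delta$, choose an odd $q\ge3$ with $\frac1{q(q+2)}\le\varepsilon\le\frac1{q(q-2)}$, and put
$$\Phi(\delta)=\frac1{16}+\frac{2q-1}{16q}\,\varepsilon(1-q\varepsilon)+\frac{q(q^2-4)}{48}\,\varepsilon^3. \tag{3}$$
The formulas agree at common endpoints. Finally, put $\Phi(1/2)=1/16$ and $\Phi(1-\delta)=\Phi(\delta)$.

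**Theorem 2.** *There is an absolute constant $\Lambda$ such that, for every non-integer $\beta>2$,*
$$1+\frac{\Phi(\delta)}{\beta^2}-\frac{46}{\beta^3}\ \le\ \kappa_*\ \le\ \kappa\ \le\ 1+\frac{\Phi(\delta)}{\beta^2}+\frac{\Lambda}{\beta^3}.$$
*The maximum of $\Phi$ is $2/27$, attained only at $\delta=1/3$ and $\delta=2/3$.*

The corresponding coefficient for the Bernoulli rule is $\delta(1-\delta)$, whose maximum is $1/4$. For small $\beta$, the following lower bound is more useful.

**Proposition 3.** *Let $m_0=\min\{\beta/k,(k+1)/\beta\}$. Then $\kappa_*\ge(1+m_0)^2/(4m_0)>1$. If $\beta=\sqrt{k(k+1)}$, equality holds and is attained by alternating $k$ and $k+1$.*

Finally, $\kappa$ governs the confidence intervals.

**Proposition 4.** *Let $\widehat P$ be the mean of $N$ independent runs of the optimal window rule, and let $C=NhC_1$ be its cost. There is a constant $\Lambda=\Lambda(\beta)$ such that, for all $\alpha>0$,*
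$$\mathbb P\left(\frac{|\widehat P-\mathbb P(A)|}{\mathbb P(A)}\ge\alpha\right)\le2\exp\left\{-\frac{C\alpha^2P_0}{2\kappa(1-P_0)h\,n^2}\Big(1-\Lambda\alpha-\frac\Lambda n\Big)\right\}.$$

By the central limit theorem and Theorem 1, no rounding rule allows a smaller constant than $2\kappa$ here.

Section 2 computes the variance and the cost. Section 3 proves Theorem 1 and Proposition 4, and Section 4 proves Proposition 3 and Theorem 2. Section 5 gives numerical values, and Section 6 concludes.

## 2 Settings of the branching splitting model

We may assume that the variance and the cost are finite. Let $X_i$ be the total weight of the particles reached at level $i$. Let $a_i$ be their expected number, and $e_i$ the expected sum of their squared weights. Then
$$C_1=\beta\sum_{i=1}^na_i.$$

**General schemes.** Fix $y_0>0$. Give a vertex of generation $i$ the weight $y_0\beta^i\theta$, where $\theta$ is the total mark of its subtree. Then $\mathbb EX_i=y_0$ and $X_n=y_0\beta^n\widetilde P$. If $i<n$, the weights of all the children of a vertex of weight $y$ add up to $\beta y$.

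Given the marked tree, $(X_i)$ is a martingale, and a trial of weight $y$ contributes $P_0(1-P_0)y^2$ to its variance. Hence $\operatorname{var}X_n\ge(1-P_0)\sum_{i=1}^ne_i$, and
$$K\ge\frac{\sum_{i=1}^n a_i\,\sum_{i=1}^n e_i}{(ny_0)^2}\ge1. \tag{4}$$
The last step uses $a_ie_i\ge y_0^2$ and the Cauchy–Schwarz inequality.

**Rounding rules.** Here we use the weights of the rule itself, so that $(X_i)$ is a martingale with mean $y_0$. Let $\bar e_i$ and $g_i$ be the expected sums of $z^2$ and of $\gamma_Rz^2$ over the particles at level $i$.

The draws at level $i$ contribute $\bar e_i-e_i\geq0$ to the variance. The ensuing trials contribute $\mathbb E\sum(\beta-1)z^2/R=(1-P_0)e_{i+1}$. Also $(1-P_0)g_i=\bar e_i-P_0e_{i+1}$. Therefore $\operatorname{var}X_n=(1-P_0)\sum_{i=1}^nv_i$, where
$$v_{i+1}=e_{i+1}+\frac{\bar e_i-e_i}{1-P_0}=g_i+\frac{e_{i+1}-e_i}{1-P_0}. \tag{5}$$
This gives
$$K=\frac{\sum_{i=1}^n a_i\,\sum_{i=1}^n v_i}{(ny_0)^2}. \tag{6}$$
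Consequently, for every $\eta>0$,
$$\sum_{i=1}^n(\eta a_i+v_i)\ge2ny_0\sqrt{\eta K}. \tag{7}$$
Multiplying all the weights by a constant does not change the estimator, and a suitable constant gives equality in (7).

The next lemma will remove boundary terms.

**Lemma 2.1.** *Let $u_1,\dots,u_n\ge0$ and $c>0$. Suppose that $|\Pi_i|\le\Lambda u_i$ for all $i$, and that $u_{i+1}+\Pi_{i+1}-\Pi_i\ge c$ for $1\le i<n$. Then $\sum u_i\ge c(n-1-2\Lambda)$.*

*Proof.* This is clear if every $u_i$ exceeds $c$. Otherwise, let $i$ and $j$ be the first and last indices with $u_i,u_j\le c$. Telescoping gives $u_{i+1}+\dots+u_j\ge c(j-i-2\Lambda)$, and each term outside $[i,j]$ exceeds $c$. □

## 3 First model: rounding rules

In this section, constants may depend on $\beta$ and $t$.

### 3.1 The variance of a window rule

Let $\tau(y)$ be the least $i\ge0$ such that $S^iy\in[1,t]$.

**Lemma 3.1.** *If $t$ is admissible, then $\tau$ is locally bounded on $(0,\infty)$, and $x_1>1$.*

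*Proof.* Outside $(1,t)$, the map $S$ agrees with the map $S_0$ that equals $T_k$ on $(0,1]$ and $T_{k+1}$ on $(1,\infty)$. The iterates of $S_0$ move geometrically towards $I=(\beta/(k+1),\beta/k]$, then enter $I$ and stay there. In the coordinate $\log_\lambda y$, the restriction of $S_0$ to $I$ is the rotation by $\omega$ of the circle $(\omega-1,\omega]$.

If $\omega$ is irrational, every orbit meets a given arc within a bounded time. If $\omega=l/\nu$, every orbit meets the arc $(0,1/\nu]$ within $\nu$ steps. In both cases every orbit meets $(1,t]$ within a locally bounded time. In particular, the orbit of $1$ cannot come back to $1$ before meeting $(1,t]$. □

The weights of a window rule stay in the compact interval $[\beta/(k+1),\max(t,\beta/k)]$. Their expected total is $1$, so $a_i$ and $e_i$ are bounded.

**Lemma 3.2.** *For admissible $t$, the window rule satisfies $K\to\kappa_t$ as $n\to\infty$.*

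*Proof.* Bias each particle by its weight. For any function $\varphi$, the expected sum of $z\varphi(z)$ at level $i$ is then $\mathbb E\varphi(Z_i)$, where $Z$ is a finite Markov chain that runs along $E_1$ and $E_t$. On returning at a point $x\in[1,t]$, this chain starts $E_t$ with probability $\frac t{t-1}(1-\frac1x)$, and $E_1$ with probability $\frac t{t-1}(\frac1x-\frac1t)$.

Since $x_1>1$, the chain has a unique invariant law, and this law is $\langle\cdot\rangle$. Now $a_i=\mathbb E(1/Z_i)$ and $g_i=\mathbb E(\gamma(Z_i)Z_i)$. Take Cesàro means in (5) and (6). □

If $\max\{\beta/k,(k+1)/\beta\}\le t\le\lambda$, then $t\ge\sqrt\lambda$ is admissible and both excursions have a single term. Formula (1) becomes
$$\kappa_t=\frac{(1-\delta)\gamma_k+\delta\gamma_{k+1}t^2}{(1-\delta+\delta t)^2}. \tag{8}$$
At $t=\lambda$ this equals $1+\delta(1-\delta)/(\beta(\beta-1))$. Its derivative has the sign of $\gamma_{k+1}t-\gamma_k$, which is positive. So a slightly narrower window already improves on the Bernoulli rule. The last assertion of Theorem 1 therefore follows from (i).

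### 3.2 Optimization of the parameters

#### 3.2.1 Choice of the window

For admissible $t$, put
$$\rho_t(y)=\sum_{0\le i<\tau(y)}\gamma(S^iy)\,S^iy .$$
The proof of Lemma 3.1 shows that $\rho_t(y)=O(1+y)$. Let $F$ be a $C^1$ solution on $(0,\infty)$ of
$$yF''(y)=2\rho_t(y)\quad\text{a.e.}$$
Then $F$ is convex, is affine on $[1,t]$, extends continuously to $0$, and is $O(1+y^2)$. For $R\in\{k,k+1\}$, set
$$G_R(y)=\gamma_Ry^2+\frac R\beta F(T_Ry)-F(y).$$
We have
$$G_R'(y)=2\gamma_Ry+F'(T_Ry)-F'(y),\qquad \tfrac12yG_R''(y)=\gamma_Ry+\rho_t(T_Ry)-\rho_t(y).$$
By the definition of $\rho_t$, the function $G_k$ is affine on $(0,1]$ and the function $G_{k+1}$ is affine on $[t,\infty)$. Call their slopes $c_0$ and $c_1$.

**Lemma 3.3.** *The number $t^*$ of Theorem 1 is well defined. At $t=t^*$, either $c_0=c_1$, or $\omega=l/\nu$, $t^*=\lambda^{1/\nu}$ and $c_0<c_1$.*

*Proof.* Since $F'(1)=F'(t)$,
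$$\Psi(t):=\frac{c_0-c_1}2=\gamma_k-\gamma_{k+1}t+\int_{\beta t/(k+1)}^{\beta/k}\rho_t(y)\,\frac{dy}y .$$
As $t$ grows, both $\rho_t$ and the interval of integration decrease. Hence $\Psi$ is strictly decreasing. Also $\Psi(\lambda)<0$.

If the $S_0$-orbit of $y$ avoids $t$, then $\rho_{t'}(y)=\rho_t(y)$ for admissible $t'$ near $t$. By dominated convergence, $\Psi$ is continuous. If $\omega$ is irrational, then $\rho_t\uparrow\infty$ a.e. as $t\downarrow1$, so $\Psi(t)\to\infty$. Thus $\Psi$ has exactly one admissible zero, unless $\omega=l/\nu$ and $\Psi(\lambda^{1/\nu})<0$, in which case it has none.

It remains to identify the zeros of $\Psi$. Consider an excursion of length $q$ in which a proportion $p$ of the steps use $R=k+1$. It multiplies the weight by $\lambda^{q(\omega-p)}$. Since $x_1>1$ and $x_t\le t$, the two proportions satisfy $p_1<\omega\le p_t$.

Now sum $G_R'$ along the excursion. The terms in $F'$ cancel, because $F'$ is constant on the window. So the mean of $2\gamma(z)z$ on the excursion is $(1-p)c_0+pc_1$. The means of $\gamma(z)z$ on $E_1$ and $E_t$ therefore differ by $(p_t-p_1)\Psi(t)$, which vanishes exactly when $\Psi(t)$ does. □

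#### 3.2.2 The potential

**Proposition 3.4.** *Let $t=t^*$. There are constants $\eta>0$ and $c\in\mathbb R$, and a continuous convex function $F=O(1+y^2)$ on $[0,\infty)$ which is affine on $[1,t]$, such that*
$$F(y)+cy\le\eta+\gamma_Ry^2+\frac R\beta F(T_Ry)\qquad(y\ge0,\ R\in\{k,k+1\}). \tag{9}$$
*Equality holds if $R=k$ and $y\le1$, or if $R=k+1$ and $y\ge t$.*

*Proof.* Start from the function $F$ above.

*Step 1: the equalities.* If $c_0<c_1$, then $t=\lambda^{1/\nu}$, $\beta/k=t^l$ and $\beta/(k+1)=t^{l-\nu}$. The function
$$\Theta(y)=\int_0^y\lfloor\log_tx\rfloor\,dx$$
is convex, and affine on $[1,t]$. Adding $\sigma\Theta$ to $F$ adds $\sigma ly$ to $G_k$ and $\sigma(l-\nu)y$ to $G_{k+1}$. Take $\sigma=(c_1-c_0)/\nu>0$. In either case of Lemma 3.3, the two slopes now have a common value $c$, and both functions $G_R$ are $C^1$.

Adding a constant $b$ to $F$ adds $b(R/\beta-1)$ to $G_R$. We can therefore choose $b$ and $\eta\in\mathbb R$ so that
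$$D_R(y)=\eta+G_R(y)-cy$$
vanishes on $(0,1]$ for $R=k$, and on $[t,\infty)$ for $R=k+1$. It remains to prove that $\eta>0$ and $D_R\ge0$.

*Step 2: the window.* Both functions $D_R$ are $C^1$. They are convex on $[1,t]$, because $F$ is affine there. Hence $D_k$ is convex on $(0,t]$, and $D_{k+1}$ is convex on $[1,\infty)$. Writing $d_R(y)=D_R(y)/y$, we obtain:

- $d_k$ is non-negative and non-decreasing on $(0,t]$;
- $d_{k+1}$ is non-negative and non-increasing on $[1,\infty)$.

*Step 3: exchanging two splittings.* With $f(y)=F(y)/y$, we have
$$d_R(y)=\frac\eta y+\gamma_Ry-c+f(T_Ry)-f(y).$$
Since $T_k$ and $T_{k+1}$ commute, the terms in $f$ cancel in the following expression:
$$d_k(y)+d_{k+1}(T_ky)-d_{k+1}(y)-d_k(T_{k+1}y)=\chi(y):=by-\frac\eta{\beta y}, \tag{10}$$
where now $b=\gamma_{k+1}(\frac\beta k-1)+\gamma_k(1-\frac\beta{k+1})>0$.

At $y=1$, formula (10) and Step 2 give
$$\chi(1)=d_{k+1}(T_k1)-d_{k+1}(1)\le0.$$
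Hence $\eta>0$, and so $\chi$ is increasing. At $y=t$ they give
$$\chi(t)=d_k(t)-d_k(T_{k+1}t)\ge0.$$
Using (10) once more, we get
$$d_k(y)=\chi(y)+d_k(T_{k+1}y)\ge d_k(T_{k+1}y)\qquad(y>t),$$
$$d_{k+1}(y)=-\chi(y)+d_{k+1}(T_ky)\ge d_{k+1}(T_ky)\qquad(0<y<1).$$
After finitely many iterations we reach the ranges covered by Step 2. Thus $d_k,d_{k+1}\ge0$ on $(0,\infty)$. The case $y=0$ follows by continuity. □

#### 3.2.3 Proof of Theorem 1

Consider any rounding rule, and let $F_i$ be the expected sum of $F(y)$ at level $i$. Jensen's inequality for the draw of $z$, followed by (9), gives
$$F_i+cy_0\le\eta a_i+g_i+F_{i+1}\qquad(1\le i<n).$$
Put $u_i=\eta a_i+v_i$ and $\Pi_i=F_i-\eta a_i-e_i/(1-P_0)$. By (5), the inequality becomes
$$u_{i+1}+\Pi_{i+1}-\Pi_i\ge cy_0. \tag{11}$$
Since $v_i\ge e_i$, we have $|\Pi_i|\le\Lambda u_i$, where $\Lambda$ depends only on $\beta$.

For the window rule with $t=t^*$, equality holds in (11), and $u_i$ and $\Pi_i$ are bounded. So $\sum u_i=cn+O(1)$. By (7) and $K\ge1$, we get $c>0$ and
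$$K\le\frac{c^2}{4\eta}+O(1/n).$$

For an arbitrary rounding rule, scale the weights so that equality holds in (7). Lemma 2.1 then gives $2n\sqrt{\eta K}\ge c(n-1-2\Lambda)$, and hence
$$K\ge\frac{c^2}{4\eta}-O(1/n)$$
uniformly over the rules. Finally, Lemma 3.2 identifies $c^2/(4\eta)$ with $\kappa_{t^*}$. □

### 3.3 Confidence interval

We prove Proposition 4 by iterating a homographic bound, as in [9].

Under the window rule, the total weight $\xi$ of the successful copies of a particle of weight $y$ has mean $y$ and lies in $[0,L]$, for a constant $L$. For $0\le u<1/L$, convexity gives
$$\log\mathbb Ee^{u\xi}\le y\,\frac{e^{uL}-1}L\le\frac{yu}{1-Lu}.$$
Iterating over the levels gives $\log\mathbb Ee^{uX_n}\le u/(1-nLu)$ for $0\le u<1/(nL)$. With $u_0=1/(2nL)$, it follows that $\mathbb Ee^{u_0X_n}-1=O(1/n)$.

Let $\sigma^2=\mathbb EX_n^2$. Since $X_n\ge0$, the exponential series gives, for $|u|\le u_0$,
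$$\log\mathbb Ee^{uX_n}\le u+\frac{\sigma^2u^2}2+\Big(\frac{|u|}{u_0}\Big)^3\big(\mathbb Ee^{u_0X_n}-1\big)=u+\frac{\sigma^2u^2}2+O(n^2|u|^3).$$

By (5), $\sigma^2$ is of exact order $n$. We may therefore take $u=\pm\alpha/\sigma^2$ in Chernoff's bound whenever $\alpha$ is below a constant. This bounds the error probability by
$$2\exp\Big\{-\frac{N\alpha^2}{2\sigma^2}\big(1-O(\alpha)\big)\Big\}.$$
By Theorem 1, $C_1\sigma^2=(\beta-1)n^2\kappa\,(1+O(1/n))$, and the claim follows. For the remaining values of $\alpha$, the claim is trivial once $\Lambda$ is large enough. □

## 4 Second model: arbitrary non-interacting schemes

### 4.1 Lower bounds on the variance

**Lemma 4.1.** *Let $\eta,c>0$. Let $U=O(1+y^2)$ be a convex function on $[0,\infty)$ with $U(0)\le\eta$, such that*
$$U(y)+cy\le\eta+y^2+\frac R\beta\,U\Big(\frac{\beta y}R\Big)\qquad(y\ge0,\ R=1,2,\dots).$$
*Then $\kappa_*\ge c^2/(4\eta)$.*

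*Proof.* Use the weights defined for general schemes in Section 2. Let $U_i$ be the expected sum of $U(y)$ at level $i$, and put $u_i=\eta a_i+e_i$.

Take a vertex of weight $y$ with $R\ge1$ children. By convexity, the expected sum of $U$ over its successful children is at least $(R/\beta)U(\beta y/R)$. A vertex without children before generation $n$ has weight $0$, and $U(0)\le\eta$. Hence
$$U_i+cy_0\le u_i+U_{i+1}.$$
Lemma 2.1, with $\Pi_i=U_i-u_i$, gives $\sum u_i\ge cy_0(n-O(1))$, uniformly over the schemes. Choose $y_0$ so that $\eta\sum a_i=\sum e_i$. Then (4) gives $\sum u_i\le2ny_0\sqrt{\eta K}$, and the lemma follows. □

*Proof of Proposition 3.* Take $\eta=1$ and $U(y)=(1+y^2)/2$. With $m=R/\beta$, the condition of Lemma 4.1 reads
$$2cy\le(1+m)+(1+1/m)y^2.$$
It holds for all $y$ when $c^2\le(1+m)^2/m$. The minimum of this bound over $R$ is $(1+m_0)^2/m_0$, which proves the inequality.

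If $\beta=\sqrt{k(k+1)}$, the window rule with $t=m_0=\sqrt\lambda$ alternates $k$ and $k+1$. In this case $\delta=1/(1+t)$ and $\gamma_k+\gamma_{k+1}t=1+t$. So (8) gives $\kappa_t=(1+t)^2/(4t)$. □

### 4.2 The limiting problem

When $\beta$ is large and the weights are scaled to be close to $\beta$, one step acts on their fractional parts almost as the rotation by $\delta$. We now solve the corresponding problem on the circle. Write $\|y\|$ for the distance from $y$ to $\mathbb Z$.

**Proposition 4.2.** *For each $\delta\in(0,1)$, there are numbers $j_0\le\frac12\le j_1\le j_0+1$ and a $1$-periodic, $2$-Lipschitz function $Q$ with $Q(0)=0$, having the following properties. The function $y^2+Q(y)$ is convex on $\mathbb R$ and affine on $[j_0,j_1]$, and*
$$Q(y)+\Phi(\delta)\le\|y\|^2+Q(y+\delta)\qquad(y\in\mathbb R), \tag{12}$$
*with equality on $[j_1-1,j_0]+\mathbb Z$. Moreover $\Phi\le2/27$, with equality only at $1/3$ and $2/3$.*

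*Proof.* Suppose first that $\delta<1/2$. We look for an arc $J$ whose hitting time under the rotation by $\delta$ has mean $1$. Return times to an arc take at most three values [12], and their integral is given by Kac's formula [7]. We compute them directly.

*Step 1: the arc.* Set $(s,\varepsilon)=(1,\delta)$ in case (2), and $(s,\varepsilon)=(2,1-2\delta)$ in case (3). Define
$$B=\frac{3-s}{2qs}-\frac{(q-s)\varepsilon}{2s},\qquad \ell=\varepsilon-B+\frac{1-q\varepsilon}s .$$
The condition on $q$ says exactly that $0\le B\le\varepsilon$. It also gives
$$\ell-\varepsilon\ge1-\frac2{q-1}\ge0\quad(s=1),\qquad \ell-\varepsilon\ge\frac12-\frac1{2(q-2)}\ge0\quad(s=2).$$
Let $r(x)$ be the first return time of $x$ to the arc $J=[0,\ell)$.

If $s=1$, then $\ell=1-(q-1)\delta-B$. Points of $[0,\ell-\delta)$ return at once. The other points of $J$ return when their orbit first passes $1$. This takes $q+1$ steps on $[\ell-\delta,\ell-\delta+B)$, and $q$ steps on the rest.

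If $s=2$, write $q=2p+1$, so that $\ell=\delta-(p-1)\varepsilon-B\le\delta$. Two steps translate by $-\varepsilon$, so $r=2$ on $[\varepsilon,\ell)$. Now let $x\in[0,\varepsilon)$. At the even times $2i$ with $1\le i\le p+1$, its position $1+x-i\varepsilon$ is outside $J$, because $\ell+(p+1)\varepsilon\le2-3\delta\le1$. At time $2i+1$, its position is $x+\delta-i\varepsilon$. This first lies in $J$ for $i=p$ if $x<\varepsilon-B$, and for $i=p+1$ otherwise.

In both cases, up to a reflection of $J$,
$$r=q\,\mathbf 1_{[0,\varepsilon)}+s\,\mathbf 1_{[\varepsilon-B,\ell)}. \tag{13}$$
It follows that
$$\int_Jr=1,\qquad \int_Jr(r-s)=q(q-s)\varepsilon+2qsB=3-s,$$
and so $\int_Jr^2=3$.

The points $x+i\delta$, with $x\in J$ and $0\le i<r(x)$, are distinct on the circle, and they fill it up to a null set because $\int_J r=1$. If $\tau$ now denotes the hitting time of $J$, we therefore have
$$\int_0^1\tau=\int_J\frac{r(r-1)}2=1. \tag{14}$$

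*Step 2: the constant.* By (13), the probability density $r$ is a mixture of two uniform laws. Their masses are $\mu=q\varepsilon$ and $1-\mu$, their lengths are $\varepsilon$ and $(1-\mu)/s$, and their centres are $(q+s-3)/(2qs)$ apart. The variance of $r$ is thus
$$V=\frac{\mu\varepsilon^2}{12}+\frac{(1-\mu)^3}{12s^2}+\mu(1-\mu)\Big(\frac{q+s-3}{2qs}\Big)^2. \tag{15}$$
Expanding gives $\frac1{12}-V=\Phi(\delta)$, with $\Phi$ as in (2) and (3).

For $q=3$, formula (15) reads
$$V=\tfrac1{108}+2\big(\tfrac13-\delta\big)^3\quad(s=1),\qquad V=\tfrac1{108}+\tfrac52\big(\delta-\tfrac13\big)^3\quad(s=2).$$
For $q>3$, use $(1-\mu)^2+\mu\ge3/4$. If $s=1$, then $\mu\le2/3$ and $V\ge\frac13\cdot\frac34\cdot\frac1{16}=\frac1{64}$. If $s=2$, then $\mu\le1/3$ and $V\ge\frac23\cdot\frac34\cdot\frac1{48}=\frac1{96}$. Since $\frac1{12}-\frac1{108}=\frac2{27}>\frac1{16}$, the assertion on the maximum follows.

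*Step 3: the potential.* Translate $J$ so that the density $r$ has mean $1/2$, and call its endpoints $j_0$ and $j_1$. By (14), there is a periodic $C^1$ function $Q$ with
$$Q''=2(\tau-1),\qquad Q(0)=0.$$
Then $y^2+Q(y)$ is convex, and it is affine on $J$. Since $Q''\ge-2$ and the periodic function $Q'$ has a zero, we have $|Q'|\le2$.

The function $1+\tau(y+\delta)-\tau(y)$ equals $r$ on $J$ and vanishes elsewhere on the circle. Hence the second distributional derivative of $\|y\|^2+Q(y+\delta)-Q(y)$ on the circle is $2r\mathbf 1_J$ minus a mass $2$ at $1/2$. The same is true of the periodization of
$$H(y)=\int_J|y-x|\,r(x)\,dx-\Big|y-\frac12\Big| .$$
By Jensen's inequality $H\ge0$. Also $H$ vanishes outside $J$, and $\int H=V$. The two periodic functions differ by a constant, and integration over the circle shows that this constant is $\frac1{12}-V$. This proves (12) and its equality case.

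The case $\delta=1/2$ follows by letting $\delta\uparrow1/2$ along a subsequence on which $Q$, $j_0$ and $j_1$ converge. The case $\delta>1/2$ follows by the reflection $y\mapsto1-y$. □

### 4.3 Proof of Theorem 2

Write $\Phi=\Phi(\delta)$, and note that $|Q|\le1$. Constants in this subsection are absolute. The inequality $\kappa_*\le\kappa$ is clear.

#### 4.3.1 Lower bound

Let $\phi=\Phi-45/\beta$. If $\phi\le0$, the bound follows from (4). We may thus assume $\phi>0$, which forces $\beta>540$.

For $y\ge0$ and an integer $R\ge1$, put $w=y-\beta$, $u=y-R$ and $m=R/\beta$. Then $\beta y/R=\beta+u/m$ and $\beta(m-1)=w-u$. We claim that
$$Q(y)+\frac{\phi y}\beta\le\frac{w^2}\beta+\frac{u^2}m+mQ\Big(\beta+\frac um\Big). \tag{16}$$
Note that $\phi y/\beta\le\phi+|w|/\beta$.

*Case $|u|\le3$.* Since $\beta+u\equiv y+\delta$ modulo $1$,
$$mQ(\beta+u/m)\ge mQ(y+\delta)-2|u|\,|1-m|\ge Q(y+\delta)-7|1-m|.$$
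Also $u^2/m\ge(2-m)\|y\|^2\ge\|y\|^2-|1-m|/4$. By (12), the right side of (16) is therefore at least
$$Q(y)+\Phi+\frac{w^2-8(|w|+3)}\beta.$$
This proves (16), because $w^2-9|w|+21\ge0$.

*Case $|u|>3$.* Since $|Q|\le1$ and $2|w|\le w^2+1$, it suffices to show that
$$\frac{w^2}{2\beta}+\frac{u^2}m\ge m+2.$$
If $m\le2$, this follows from $u^2/m>9/2$. If $m>2$, then $w-u>\beta m/2$, so $|w|$ or $|u|$ exceeds $\beta m/4$. The left side is then at least $\beta m/16\ge m+2$. This completes the proof of (16).

Now take
$$U(y)=\Big(1-\frac1\beta\Big)\big[(y-\beta)^2+Q(y)\big].$$
This function is convex, and $U(0)\le\beta^2$. Add $w^2$ to both sides of (16) and multiply by $1-1/\beta$. This gives
$$U(y)+\Big(1-\frac1\beta\Big)\frac{\phi y}\beta\le(y-\beta)^2+\frac R\beta\,U\Big(\frac{\beta y}R\Big).$$
Lemma 4.1 applies with $\eta=\beta^2$ and $c=2\beta+(1-1/\beta)\phi/\beta$. Hence
$$\kappa_*\ge1+\Big(1-\frac1\beta\Big)\frac\phi{\beta^2}\ge1+\frac\Phi{\beta^2}-\frac{46}{\beta^3}.$$

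#### 4.3.2 Upper bound

Use the window rule, rescaled so that its window is $[k+j_0,k+j_1]$ and $y_0=k+j_0$. Its weights stay between $\min\{k+j_0,T_{k+1}(k+j_1)\}$ and $\max\{k+j_1,T_k(k+j_0)\}$. In particular all weights are $\beta+O(1)$, and so $a_i=1+O(1/\beta)$ uniformly in $i$.

These bounds also show that $z-R$ is always within $O(1/\beta)$ of the interval $[j_1-1,j_0]\subset[-\frac12,\frac12]$. Moreover, the weight $y'=T_Rz$ equals $\beta+(z-R)+O(1/\beta)$. The equality case of (12) therefore gives
$$Q(z)+\Phi=(y'-\beta)^2+Q(y')+O(1/\beta).$$
Since $y^2+Q(y)$ is affine on the window, the draw of $z$ satisfies
$$Q(y)=\mathbb E\big[Q(z)+(z-y)^2\,\big|\,y\big].$$

Let $Q_i$ be the expected sum of $Q(y)$ at level $i$. Each particle has $R/\beta=1+O(1/\beta)$ successes on average. Summing the last two identities over the particles and using (5), we obtain
$$\beta^2a_{i+1}+v_{i+1}-2\beta y_0=\mathbb E\sum_{\text{level }i+1}(y-\beta)^2+\frac{\bar e_i-e_i}{1-P_0}=\Phi+Q_i-Q_{i+1}+O(1/\beta).$$
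Sum over $i$, apply (7) with $\eta=\beta^2$, and let $n\to\infty$. By Theorem 1(i),
$$\sqrt\kappa\le1+\frac{\Phi+O(1/\beta)}{2\beta y_0}=1+\frac\Phi{2\beta^2}+O(\beta^{-3}).$$
Squaring completes the proof. □

## 5 Numerical illustration

Table 1 evaluates formula (1) and Proposition 3 for $k=4$. The words list the successive values of $R$ along the two excursions. The last three columns give losses, that is, the excess over $1$ of the limiting value of $K$, in percent.

| $\beta$ | $t^*$ | Word of $E_1$ | Word of $E_t$ | Bernoulli rule | Optimal rounding rule | Lower bound, all non-interacting schemes |
|---|---|---|---|---|---|---|
| 4.1 | 1.1181 | 4 | 54444 | 0.708 | 0.315 | 0.015 |
| 4.25 | 1.0639 | 4 | 544 | 1.357 | 0.386 | 0.092 |
| 4.4 | 1.0758 | 454 | 54 | 1.604 | 0.377 | 0.227 |
| $\sqrt{20}$ | 1.1180 | 4 | 5 | 1.605 | 0.312 | 0.312 |
| 4.5 | 1.0888 | 45 | 54545 | 1.587 | 0.346 | 0.278 |
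| 4.75 | 1.0844 | 455 | 5 | 1.053 | 0.379 | 0.066 |

*Table 1. The loss due to rounding.*

With a fixed $R=5$ and $R=4$ respectively, the values $\beta=4.5$ and $\beta=4.4$ give the offspring means $1.111$ and $0.909$ considered in [9]. In both cases the optimal rule divides the loss of the Bernoulli rule by more than four.

For comparison, consider the deterministic rule $t=1$ with $\omega$ irrational. The logarithm of its weight is equidistributed, so (6) gives
$$K\to\frac1{k(k+1)\log^2\lambda}=1+\frac1{12\beta^2}+O(\beta^{-3}).$$
For $k=4$ this is a loss of $0.416\%$. Since $2/27<1/12$, Theorem 2 shows that this rule is not optimal for large $\beta$ either.

## 6 Conclusion

For a large number of thresholds, the best way to choose between $k$ and $k+1$ identical copies is to carry the rounding error along the line of descent, and to randomize only inside a window. Theorem 1 gives this window for every non-integer $\beta>1$. Theorem 2 shows that other integers, roulette, unequal weights and correlated draws cannot reduce the leading term of the loss as $\beta\to\infty$. The amounts at stake are modest: about one percent of the budget when $k=4$.

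Two questions remain open. First, we have found the exact optimum $\kappa_*$ over all non-interacting schemes only at $\beta=\sqrt{k(k+1)}$; elsewhere we have the bounds of Theorem 2 and Proposition 3. Second, our results assume equal and known transition probabilities, and they do not cover algorithms in which particles interact. It would be useful to know how the window should move when the transition probabilities vary from level to level.
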